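\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On the Acceleration of the Classic Proximal Bundle Method:\\ One Proximity Parameter Is Not Enough, but Two Are}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On smooth convex objectives, the best known complexity of the classic proximal bundle method (PBM) is $\cO(1/\epsilon)$. D\'iaz and Grimmer suggested two routes to acceleration: better models, or a different algorithmic logic. We show that the first route cannot give the optimal rate and that the second is unnecessary. With a constant proximity parameter, however it is tuned, every deterministic black-box rule for building the models needs $\Omega(\epsilon^{-9/17})$ iterations. The full cutting plane model and the minimal smooth model of Fersztand and Sun need $\Omega(1/\epsilon)$. If the parameter may take two values, then the classic algorithm, with its usual null step test, no extrapolation and three cuts per model, converges in $\cO(\epsilon^{-1/2}\log(1/\epsilon))$ iterations. Halving the smaller value from time to time gives the optimal rate $\cO(\epsilon^{-1/2})$.
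\end{abstract}

\section{Introduction}

\subsection{Problem setup}
We study the classic PBM, started at $x_0$, on the problem
\[
f^*=\min_{x\in\R^n} f(x).
\]
We write $f\in\cF(L,D)$ if $f$ is convex, $\nabla f$ is $L$-Lipschitz, and every $x$ with $f(x)\le f(x_0)$ lies within distance $D$ of a minimizer. In high dimension, the optimal first-order complexity is of order $\sqrt{LD^2/\epsilon}$ \cite{NY,GN}.

\subsection{Motivation}
D\'iaz and Grimmer \cite{DG} proved an $\cO(1/\epsilon)$ bound for the classic PBM. They asked whether it can be accelerated by requiring more of its models or by changing its logic; see also \cite{LM}. Fersztand and Sun \cite{FS} did both. They replaced the cutting planes by the lowest smooth interpolant of the data, changed the null step test, and extrapolated the proximal center. Liao, Madden and Zheng \cite{LMZ} then showed that extrapolation suffices.

This leaves two questions about the classic algorithm itself. Can a good enough model accelerate it? The smooth model of \cite{FS} is the natural candidate, because it is the largest lower bound that the oracle answers justify. If not, can anything accelerate it while its logic stays intact? We answer both.

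\subsection{Contribution}
\begin{enumerate}
\item We accelerate the classic PBM using only its usual freedom in the choice of cuts and of the proximity parameter $\rho$ (Theorem \ref{thm:upper}). Two values of $\rho$ give the rate of \cite{FS}. A halving schedule gives the optimal $\cO(\sqrt{LD^2/\epsilon})$.
\item We show that one value is not enough (Theorem \ref{thm:all}). For every constant $\rho$ and every deterministic admissible choice of models, the method needs $\Omega((LD^2/\epsilon)^{9/17})$ iterations. Since $9/17>1/2$, no additional assumption on such models yields the accelerated rate, even up to logarithms.
\item We determine the complexity for the full cutting plane model and for the smooth model of \cite{FS} (Theorem \ref{thm:full}). With the best constant $\rho$, it is $\Theta(LD^2/\epsilon)$ for both.
\end{enumerate}
In the lower bounds $\rho$ may depend on $\epsilon$, $L$ and $D$. This is the main difficulty, as the elementary bound $\Omega(\rho D^2/\epsilon)$ says nothing when $\rho$ is of order $\epsilon/D^2$.

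\subsection{Related work}
\paragraph{Rates for the classic method}
Kiwiel \cite{Kiwiel} gave the first complexity bound. Sharper ones, under smoothness and growth conditions, appear in \cite{DG,LiaoZheng}. As noted in \cite{LMZ}, adaptive rules for $\rho$ had not improved on $\cO(1/\epsilon)$ for smooth convex objectives.

\paragraph{Accelerated variants}
Besides \cite{FS,LMZ}, accelerated proximal bundle variants are given in \cite{ZYYW,LinZhang}. To our knowledge, none is an instance of Algorithm \ref{alg:pbm} below. Our question resembles that of accelerating gradient descent through its stepsizes alone \cite{AP}.

\paragraph{Techniques}
Our upper bound uses the averaging scheme of Lan's accelerated level methods \cite{Lan}. We apply it to quadratic minorants, in the spirit of \cite{DFR}. The new point is that the averaged points can be produced as trial points of the classic PBM. Our hard instances are smoothed maxima of affine functions with staggered offsets, a device taken from \cite{NY,GN}. By itself it gives only $\Omega(\epsilon^{-1/2})$. The minimal smooth model was also derived in \cite{FN}.

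\subsection{The classic proximal bundle algorithm}
Let $l_y=f(y)+\langle\nabla f(y),\cdot-y\rangle$ be the cut at $y$.

\begin{algorithm}[ht]
\caption{Classic PBM}\label{alg:pbm}
\begin{algorithmic}[1]
\Require $x_0=y_0$, the cut $l_{y_0}$, and $\beta\in(0,1)$
\For{$k\ge0$}
\State Choose a convex model $f_k:\R^n\to\R$ and $\rho_k>0$
\State $y_{k+1}\gets\argmin_y f_k(y)+\frac{\rho_k}2\|y-x_k\|^2$, and query the oracle at $y_{k+1}$
\If{$f(x_k)-f(y_{k+1})\ge\beta\,(f(x_k)-f_k(y_{k+1}))$}
\State $x_{k+1}\gets y_{k+1}$ \Comment{(serious step)}
\Else
\State $x_{k+1}\gets x_k$ \Comment{(null step)}
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The \emph{aggregate cut} of step $k$ is $\bar l_k=f_k(y_{k+1})+\rho_k\langle x_k-y_{k+1},\cdot-y_{k+1}\rangle$. It satisfies $\bar l_k\le f_k$.

\begin{definition}
A rule for choosing $f_k$ and $\rho_k$ from the past oracle answers is \emph{admissible} if:
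\begin{enumerate}
\item[(A1)] $f_k\le\hat f$ for every convex $L$-smooth $\hat f$ that has the same values and gradients as $f$ at $y_0,\dots,y_k$;
\item[(A2)] $f_k\ge l_{y_k}$;
\item[(A3)] if step $k-1$ was null, then $f_k\ge\bar l_{k-1}$ and $\rho_k\ge\rho_{k-1}$.
\end{enumerate}
\end{definition}
The model conditions in (A2) and (A3) are those of \cite{DG}. Allowing $\rho$ to increase after a null step is also standard \cite{CL,Kiwiel}. Condition (A1) is the black-box form of $f_k\le f$: the inequality must follow from the oracle answers and smoothness.

For $0\le\gamma\le1/L$, define the \emph{full-memory models}
\begin{equation}\label{eq:full}
f_k^\gamma(y)=\min_{v\in\R^n}\max_{i\le k}\Big\{l_{y_i}(y)+\frac\gamma2\|v-\nabla f(y_i)\|^2\Big\}.
\end{equation}
Here $f_k^0$ is the cutting plane model and $f_k^{1/L}$ is the minimal smooth interpolant of \cite{FS}. Thus (A1) says exactly that $f_k\le f_k^{1/L}$.

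\paragraph{Paper overview}
Section \ref{sec:upper} gives the accelerated rule. Section \ref{sec:all} proves the lower bound for all models, and Section \ref{sec:full} proves the tight bound for the models \eqref{eq:full}.

\subsection{Definitions and notations}
Norms are Euclidean, and inequalities between functions are pointwise. A point $x$ is $\epsilon$-optimal if $f(x)-f^*\le\epsilon$. We assume $\epsilon\le LD^2/2$, since otherwise $x_0$ is $\epsilon$-optimal. Iteration counts include both null and serious steps.

\section{Acceleration with two proximity parameters}\label{sec:upper}

\subsection{Algorithm description}
Fix $\rho\le L$, and set
\begin{equation}\label{eq:T}
T=\Big\lceil 8\sqrt{\tfrac{L}{(1-\beta)\rho}}\,\Big\rceil,\qquad \bar\rho=3LT^{10}.
\end{equation}
Let $\check f$ denote the maximum of all cuts obtained so far. It is used only in the analysis.

The rule works in phases. A phase starts at a center $x$ that is also the last point queried. Put $q=\frac\rho2\|\cdot-x\|^2$. A \emph{certificate} at $x$ is a pair $(A,\Delta)$, where $A\le\check f$ is affine, $\Delta>0$, and
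\[
\min(A+q)\ge f(x)-\Delta .
\]
Evaluating $A+q$ at the minimizer of $f$ nearest to $x$ gives
\begin{equation}\label{eq:gap}
f(x)-f^*\le\Delta+\rho D^2/2 .
\end{equation}
To a pair $Z=(z,m)\in\R^n\times\R$ we associate the affine function
\[
a_Z=m+\tfrac\rho2\|\cdot-z\|^2-q .
\]
For affine functions $c_1,\dots,c_r$, let $S(c_1,\dots,c_r)$ be the pair formed by the minimizer and the minimum of $\max_j c_j+q$. In Algorithm \ref{alg:phase}, $x$ and $q$ stay fixed, $x'$ denotes the current center of Algorithm \ref{alg:pbm}, and $Z_i=(z_i,m_i)$.

\begin{algorithm}[ht]
\caption{One phase of the rule for choosing $f_k$ and $\rho_k$}\label{alg:phase}
\begin{algorithmic}[1]
\Require the center $x$ and a certificate $(A,\Delta)$ at $x$
\State $Z_0\gets S(A,l_x)$ and $\bar Z_0\gets Z_0$
\For{$i=1,\dots,T+1$}
\State \textbf{if} $m_{i-1}\ge f(x)-\Delta/2$ \textbf{then return} $(a_{Z_{i-1}},3\Delta/4)$ \Comment{(bound phase)}
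\State $\alpha_i\gets2/(i+1)$ if $i\le T$, and $\alpha_i\gets0$ otherwise
\State $W_i\gets(1-\alpha_i)\bar Z_{i-1}+\alpha_iZ_{i-1}$
\State \emph{Long step:} run one PBM iteration with $\max\{a_{W_i},l_{x'}\}$ and $\rho$; call its trial point $v_i$
\State \textbf{if} it is serious \textbf{then return} $(a_{W_i},4\Delta)$ \Comment{(descent phase)}
\State \emph{Short step:} run one PBM iteration with $\max\{a_{W_i},l_{x'},l_{v_i}\}$ and $\bar\rho$
\State $Z_i\gets S(a_{Z_{i-1}},l_x,l_{v_i})$ and $\bar Z_i\gets(1-\alpha_i)\bar Z_{i-1}+\alpha_iZ_i$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Main ideas behind the rule}
\paragraph{Averages of trial points are trial points}
An accelerated method queries averages of the solutions of its subproblems. Such an average is itself the solution of a bundle subproblem with the same center and the same $\rho$. The corresponding model is weaker, but it still contains the cut at the center.

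\paragraph{Short steps}
This weaker model may violate (A2) and (A3). A step with the large parameter $\bar\rho$ repairs both defects. It is serious, so (A3) does not apply to the next step. It barely moves the center, so the cut required by (A2) is almost $l_x$.

\subsection{Analysis of one phase}
Call $Z=(z,m)$ \emph{valid} if $a_Z\le\check f$ and $l_x(z)+q(z)\le m$. The second condition reads $l_x(z)\le a_Z(z)$. A valid pair stays valid as $\check f$ grows.

\begin{lemma}\label{lem:valid}
The valid pairs form a convex set, which contains all $Z_i$, $\bar Z_i$ and $W_i$. Moreover,
\begin{equation}\label{eq:mono}
m_0\ge f(x)-\Delta,\qquad m_i\ge m_{i-1}+\tfrac\rho2\|z_i-z_{i-1}\|^2,
\end{equation}
and each of these pairs $(z,m)$ satisfies $q(z)\le f(x)-m\le\Delta$.
\end{lemma}
\begin{proof}
For each $y$, the quantity $a_Z(y)$ is convex in $Z$, and so is $l_x(z)+q(z)-m$. Hence the set is convex. Let $Z=S(c_1,\dots,c_r)$, where every $c_j\le\check f$ and one $c_j$ is $l_x$. Strong convexity gives $\max_jc_j+q\ge m+\frac\rho2\|\cdot-z\|^2$, so $Z$ is valid. Validity of all the pairs follows by induction.

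The first inequality in \eqref{eq:mono} comes from the certificate. The second is $m_i\ge(a_{Z_{i-1}}+q)(z_i)$. Finally, $m+q(z)=a_Z(x)\le f(x)$.
\end{proof}

For the rest of this subsection we rescale the variable and the objective so that $L=\Delta=1$. Put $h=1/\rho\ge1$, so that $T\ge8\sqrt h$. The certificate and smoothness give
\[
f(x)-1\le\min(f+q)\le f(x)-\|\nabla f(x)\|^2/4 .
\]
Together with Lemma \ref{lem:valid}, this shows that every pair $Z=(z,m)$ of the phase satisfies
\begin{equation}\label{eq:norms}
\|\nabla f(x)\|\le2,\qquad\|z-x\|\le\sqrt{2h},\qquad\|\nabla a_Z\|=\|z-x\|/h\le2 .
\end{equation}

\begin{lemma}\label{lem:short}
The first $T$ short steps are serious, and they keep the center within distance $T^{-9}$ of $x$.
\end{lemma}
\begin{proof}
Let $\varphi$ be the model of a short step and $y$ its trial point. Since $l_{x'}\le\varphi\le f$,
\[
f(y)-\varphi(y)\le\tfrac12\|y-x'\|^2,\qquad
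\bar\rho\|y-x'\|^2\le f(x')-\varphi(y)\le\|\nabla f(x')\|\,\|y-x'\| .
\]
As $\bar\rho\ge1/(1-\beta)$, we get $f(y)-\varphi(y)\le(1-\beta)(f(x')-\varphi(y))$, which is the test for a serious step. By induction $\|\nabla f(x')\|\le3$, so the step has length at most $3/\bar\rho=T^{-10}$.
\end{proof}

\begin{lemma}\label{lem:long}
Consider a long step with $W_i=(w,m)$, $a=a_{W_i}$, model $\varphi$ and trial point $v$. Then $\|v-w\|\le T^{-3}$ and $|\varphi(v)-a(w)|\le2T^{-3}$.
\end{lemma}
\begin{proof}
The point $w'=w+x'-x$ minimizes $a+\frac1{2h}\|\cdot-x'\|^2$. By \eqref{eq:norms}, $a(w')\ge a(w)-2T^{-9}$. Since $f(x')\le f(x)$ and $W_i$ is valid,
\[
l_{x'}(w')=f(x')+\langle\nabla f(x'),w-x\rangle\le l_x(w)+\sqrt{2h}\,T^{-9}\le a(w)+\sqrt{2h}\,T^{-9}.
\]
Hence $\varphi(w')\le a(w')+T^{-8}$. Compare the objective of the subproblem at $v$ and at $w'$, and use $\varphi\ge a$. This gives $\|v-w'\|^2\le2hT^{-8}$. So $\|v-w'\|\le T^{-3}/5$ and $\|v-w\|\le T^{-3}$. It follows that $|a(v)-a(w)|\le2T^{-3}$ and $l_{x'}(v)\le l_{x'}(w')+3T^{-3}/5\le a(w)+T^{-3}$.
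\end{proof}

\begin{proposition}\label{prop:phase}
A phase is admissible, lasts at most $2T+1$ iterations, and ends at a center that is the last point queried. It returns a certificate at that center. A descent phase decreases $f$ by at least $\beta\Delta/4$.
\end{proposition}
\begin{proof}
Suppose that the long step with $i=T+1$ is reached. We show that it is serious. Write $\bar Z_i=(\bar z_i,\bar m_i)$ and
\[
E_i=(f+q)(\bar z_i)-\bar m_i=(f-a_{\bar Z_i})(\bar z_i).
\]
For $i\le T$, Lemma \ref{lem:long} gives $\|\bar z_i-v_i\|\le\alpha_i\|z_i-z_{i-1}\|+T^{-3}$. The convex function $l_{v_i}+q$ is at most $f+q$, and it is at most $m_i$ at $z_i$. Since $f\le l_{v_i}+\frac12\|\cdot-v_i\|^2$, we obtain
\[
E_i\le(1-\alpha_i)E_{i-1}+\alpha_i^2\|z_i-z_{i-1}\|^2+T^{-6}.
\]
Multiply by $i(i+1)$ and sum. By Lemma \ref{lem:valid}, $\sum_i\|z_i-z_{i-1}\|^2\le2h$, so $E_T\le8h/T^2+T^{-5}$.

The last long step has $W_{T+1}=\bar Z_T$, and $\|\nabla f(\bar z_T)\|\le2+\sqrt{2h}\le T$. By Lemma \ref{lem:long} and smoothness,
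\[
f(v)-\varphi(v)\le E_T+T^{-2}+3T^{-3}\le10h/T^2\le(1-\beta)/4 .
\]
At every long step $a(w)\le m\le f(x)-\frac12$, because the phase has not returned. Therefore
\[
f(x')-\varphi(v)\ge\tfrac12-2T^{-9}-2T^{-3}\ge\tfrac14,
\]
and the last long step is serious.

All models lie below $\check f$, which gives (A1). A long step follows a serious step or starts the run, and its model contains the newest cut $l_{x'}$. A short step keeps the previous model, adds the newest cut and increases the parameter. So (A2) and (A3) hold, and the last iteration of a phase is serious.

In a descent phase,
\[
f(v)\le(1-\beta)f(x')+\beta\varphi(v)\le f(x)-\beta/4 .
\]
Moreover, by Lemma \ref{lem:valid},
\[
\min\big(a+\tfrac1{2h}\|\cdot-v\|^2\big)=a(v)-q(w)\ge m-2q(w)-2T^{-3}\ge f(v)-4 .
\]
In a bound phase, moving the center from $x$ to $x'$ changes $\min(a_{Z_{i-1}}+q)=m_{i-1}$ by at most $2T^{-9}$. The new minimum is thus at least $f(x')-\frac34$.
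\end{proof}

\subsection{Overall convergence rate}
\begin{theorem}\label{thm:upper}
For every $\beta\in(0,1)$ there are deterministic admissible rules, with at most three affine pieces per model, for which Algorithm \ref{alg:pbm} reaches an $\epsilon$-optimal center of every $f\in\cF(L,D)$ within the following numbers of iterations.
\begin{enumerate}
\item[(a)] With only two values of $\rho_k$: $\ \cO\Big(\frac1{\beta\sqrt{1-\beta}}\sqrt{\frac{LD^2}\epsilon}\,\log\frac{LD^2}\epsilon\Big)$.
\item[(b)] With a rule that does not depend on $\epsilon$: $\ \cO\Big(\frac1{\beta\sqrt{1-\beta}}\sqrt{\frac{LD^2}\epsilon}\Big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\|\nabla f(x_0)\|\le LD$, the pair $(l_{x_0},L^2D^2/(2\rho))$ is a certificate at $x_0$. For a given $\rho$, we run phases until $\Delta\le\rho D^2/2$. By \eqref{eq:gap}, the center is then $\rho D^2$-optimal.

(a) Take $\rho=\epsilon/D^2$. Every phase that is run has $\Delta>\epsilon/2$, and hence $f(x)-f^*\le2\Delta$. A descent phase therefore decreases $f$ by at least $\frac\beta8\max\{\epsilon,f(x)-f^*\}$. So there are $\cO(\beta^{-1}\log(LD^2/\epsilon))$ descent phases. They multiply $\Delta$ by $4$ and the bound phases multiply it by $3/4$, so the number of bound phases obeys the same estimate. Multiply by $2T+1$.

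(b) Use $\rho=2^{-s}L$ in stage $s=0,1,\dots$, with $T$ and $\bar\rho$ given by \eqref{eq:T}. Stage $0$ is empty. We have
\[
f(x)-\min(A+q)=f(x)-A(x)+\|\nabla A\|^2/(2\rho),
\]
so $(A,2\Delta)$ is a certificate after $\rho$ is halved. Each later stage thus starts with $\Delta\le2\rho D^2$ and $f(x)-f^*\le2\rho D^2$. Each of its descent phases gains at least $\beta\rho D^2/8$. It therefore has at most $16/\beta$ descent phases, and $\cO(1/\beta)$ phases in all. Stage $s$ costs $\cO(2^{s/2}/(\beta\sqrt{1-\beta}))$ iterations. Sum up to the first $s$ with $2^{-s}LD^2\le\epsilon$.
\end{proof}

\section{A lower bound for all models with one proximity parameter}\label{sec:all}

From now on $\rho_k=\rho$, the number of iterations is $N\ge1$, and $h=L/\rho$. We normalize $L=1$ and $x_0=0$. We say that \emph{the relative error is at least $\kappa$} if, for some $D'$ depending only on $N,h,\beta$, each rule under consideration has an instance $f\in\cF(1,D')$ with
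\[
\min_{k\le N}f(y_k)-f^*\ge\kappa D'^2 .
\]
Rescaling maps admissible rules to admissible rules. So this gives an error of at least $\kappa LD^2$ on $\cF(L,D)$, for all $L$ and $D$.

\subsection{Main ideas behind the lower bound}
\paragraph{Moderate $h$}
The method needs many serious steps, and each needs an accurate aggregate cut. A serious step lowers the cuts that it uses, so they gradually become inaccurate and must be replaced. We make the method pay for this at many places along a slightly curved slope.

\paragraph{Large $h$}
During the first run of null steps, (A2) and (A3) force the value of the subproblem to rise at every iteration. Condition (A1) allows it to rise only as new pieces of $f$ are discovered. On our instance the two bounds nearly meet. This leaves the rule very little freedom, and no serious step occurs.

\subsection{Building the hard instances}
Let $P=\max_\alpha p_\alpha$ be a maximum of finitely many affine \emph{pieces} with $\|\nabla p_\alpha\|^2\le2$. Our instances are the Moreau envelopes
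\[
f(y)=\min_z P(z)+\tfrac12\|z-y\|^2 .
\]
They are convex and $1$-smooth, and $P-1\le f\le P$. A piece is \emph{exposed} at $y$ if $p_\alpha(y)>P(y)-4$.

\begin{lemma}\label{lem:env}
\begin{enumerate}
\item[(a)] Deleting pieces that are not exposed at $y$ does not change $l_y$. Also, $l_y=\sum\lambda_\alpha p_\alpha-\frac12\|\nabla f(y)\|^2$ for a probability vector $\lambda$ on the exposed pieces.
\item[(b)] Under (A1), there is a probability vector $\lambda$ on the pieces exposed at some of $y_0,\dots,y_k$ such that
\[
y_{k+1}=x_k-h\sum\lambda_\alpha\nabla p_\alpha,\qquad \bar l_k\le\sum\lambda_\alpha p_\alpha .
\]
\item[(c)] Suppose that one piece is a constant $P_*$, called the \emph{floor}, and that all the others have slope at most $-\sigma<0$ along a common unit vector. Then $f^*=P_*$ and $f\in\cF(1,(P(0)+1-P_*)/\sigma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) With or without the deleted pieces, the minimizing $z$ lies within $\sqrt2$ of $y$. On that ball the difference of two pieces changes by at most $4$, so the deletion does not change $P$ there. The formula follows from $\nabla f(y)=y-z\in\partial P(z)$.

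(b) Let $P'$ be the maximum of these pieces. By (a), its envelope interpolates the data, so $\bar l_k\le f_k\le P'$. By linear programming duality, an affine minorant of $P'$ lies below a convex combination of its pieces that has the same gradient.

(c) If $f(x)\le f(0)$, then $P(x)\le P(0)+1$. Moving the stated distance along the unit vector reaches a point where $P=P_*$. Finally, $P_*\le f\le P$.
\end{proof}

\begin{lemma}\label{lem:linear}
Under (A1), the relative error is at least $1/(4Nh+12)$.
\end{lemma}
\begin{proof}
Take $P(t)=\max\{-t,-2Nh-4\}$. By Lemma \ref{lem:env}(b) and induction, $y_k\le kh$ and the floor is not exposed. The error is at least $Nh+3$, and we may take $D'=2(Nh+3)$.
\end{proof}

\subsection{Bound on the progress of the serious steps}
\begin{proposition}\label{prop:mid}
Let $h\ge15\sqrt N$ and $J=6\lceil5N^{2/3}h^{-1/3}\rceil$. Under (A1), the relative error is at least $\beta/(512hJ^2)$.
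\end{proposition}
\begin{proof}
\emph{The instance.} Set
\[
Q=\lceil(Nh)^{1/3}\rceil,\qquad H=16(Q+1),\qquad \sigma^2=\frac{\beta H}{32h}.
\]
Then $\sigma\le\frac12$, $JQ\ge30N$, and $HQ\le128(Nh)^{2/3}<8Jh$. The variables are $t$ and $u_{j,i}$, for $1\le j\le J$ and $1\le i\le Q$. Put
\[
\xi=\frac{\sigma t}{2HJ},\qquad c(\xi)=H(\xi-2J)^2,\qquad c_j(\xi)=c(\xi)-H(\xi-j)^2 .
\]
The pieces are the floor $HJ^2$ and
\[
p_{j,i}=c_j(\xi)-u_{j,i}-4i .
\]
The pieces with a given $j$ form \emph{group} $j$. Their slope in $t$ lies in $[-2\sigma,-\sigma]$.

Let $N'$ be the first index at which the floor is exposed, or $N$ if there is no such index up to $N$. We consider only $y_0,\dots,y_{N'}$. Lemma \ref{lem:env}(b) gives three facts. All $u$-coordinates of these points are nonnegative. The coordinate $u_{j,i}$ is zero unless $p_{j,i}$ was exposed earlier. Each trial point exceeds its center in $\xi$ by an amount in $[\delta,2\delta]$, where $\delta=\beta/(64J)$.

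\emph{Few pieces are exposed.} Pieces first exposed at the same query have values $c_j(\xi)-4i$ that differ by less than $4$. So they belong to distinct groups, and these groups satisfy $|c_j(\xi)-c_{j'}(\xi)|<H$. This is impossible for two indices on the same side of $\xi$. Hence each query exposes at most two new pieces.

Split the groups $1,\dots,J/2$ into $J/6$ consecutive triples. In some triple $j-1,j,j+1$, fewer than $Q$ pieces are exposed at $y_0,\dots,y_{N'-1}$. Call these pieces \emph{near}, and call the pieces of all other groups \emph{far}. Some piece of group $j$ has zero $u$-coordinate throughout, so
\begin{equation}\label{eq:tangent}
f\ge c_j(\xi)-H/4\qquad\text{at }y_0,\dots,y_{N'}.
\end{equation}

\emph{The center does not pass $\xi=j+\frac12$.} Suppose that it does. Consider the $r$ consecutive serious steps that end at a point with $|\xi-j|\le\frac12$. Then $r\ge1/(4\delta)=16J/\beta$. At the centers involved $f\le c(\xi)$, and $|c'|\le4HJ$ on $[0,J]$. By \eqref{eq:tangent}, these steps decrease $f$ by at most
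\[
8HJ\delta r+H/2\le\beta Hr/4
\]
in total. The test for a serious step then gives
\[
\sum\big(f(y_{k+1})-f_k(y_{k+1})\big)\le Hr/4,
\]
where the sum is over the $r$ steps.

When $|\xi-j|\le\frac12$, we have $c_j\ge c_{j'}$ for all $j'$, and $c_j\ge c_{j'}+2H$ if $|j'-j|\ge2$. With $\lambda$ from Lemma \ref{lem:env}(b), it follows that
\[
f(y_{k+1})-f_k(y_{k+1})\ge-\frac H4+2H\sum_{\alpha\text{ far}}\lambda_\alpha+\sum_{\alpha\text{ near}}\lambda_\alpha u_\alpha(y_{k+1}).
\]
Let $w_\alpha$ be the sum of $\lambda_\alpha$ over the $r$ steps. A serious step adds $h\lambda_\alpha$ to $u_\alpha$, so the terms $\lambda_\alpha u_\alpha(y_{k+1})$ sum to at least $hw_\alpha^2/2$. Therefore
\[
2H\sum_{\alpha\text{ far}}w_\alpha+\frac h2\sum_{\alpha\text{ near}}w_\alpha^2\le\frac{Hr}2 .
\]
The far weights sum to at most $r/4$, so the near weights sum to at least $3r/4$. The Cauchy--Schwarz inequality gives $hr\le2HQ$. This contradicts $hr\ge16Jh>2HQ$.

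\emph{Conclusion.} All of $y_0,\dots,y_{N'}$ have $\xi\le j+1\le J/2$. By \eqref{eq:tangent}, they satisfy $f\ge H(\frac94J^2-\frac54)\ge2HJ^2$. So the floor is not exposed, $N'=N$, and the error is at least $HJ^2$. By Lemma \ref{lem:env}(c), we may take $D'=4HJ^2/\sigma$.
\end{proof}

\subsection{A long run of null steps}
\begin{proposition}\label{prop:large}
Let $h\ge3200N^{5/3}/\beta$. For deterministic admissible rules, the relative error is at least $N^{-4/3}/459$.
\end{proposition}
\begin{proof}
Set $\Lambda=17N^{1/3}$ and $\theta_i=32i/h$ for $0\le i\le N$. Then
\[
\theta_i\le0.01,\qquad \Lambda+1\le\frac h{4N},\qquad N\Lambda^2\le h .
\]
The variables are $u_0,\dots,u_{N+1}$. We create pieces
\[
p_i=b_i+\theta_iu_i-u_{i+1}
\]
while the method runs. We keep a nonincreasing \emph{offset} $b$, initially $0$.

\emph{The oracle.} Suppose that $p_0,\dots,p_{\nu-1}$ exist and that the center is still $0$. By Lemma \ref{lem:env}(b), the next query $y$ has $u_\nu\ge0$ and $u_i=0$ for $i>\nu$. Let $M=\max_{i<\nu}p_i(y)$, with $M=-\infty$ at $y_0$.
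\begin{itemize}
\item If $b+\theta_\nu u_\nu\ge M+4$, create $p_\nu$ with $b_\nu=b$. If in addition $\theta_\nu u_\nu<4$, call the query \emph{weak} and then decrease $b$ by $4$.
\item Otherwise call the query \emph{stale}, create nothing, and decrease $b$ by $8$.
\end{itemize}
We answer with the envelope of the existing pieces. In both cases the updated $b$, and the value at $y$ of every piece created later, are at most $P(y)-4$. By Lemma \ref{lem:env}(a), later pieces do not change the answer. A query that creates a piece exposes only that piece.

We prove by induction that $b\ge-\Lambda$ and that all steps are null. After $y_0$ we have $b=-4$. Assume the claim after $y_0,\dots,y_{j-1}$, where $j\le N$. Say that these queries created $\nu$ pieces, so that $r=j-\nu$ of them were stale. Write $y_j=-hs$ with $s=\sum\lambda_i\nabla p_i$. Then
\begin{equation}\label{eq:s}
\|s\|^2\ge(1-\theta_\nu)^2\|\lambda\|^2\ge\frac{(1-\theta_\nu)^2}\nu,\qquad
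f_{j-1}(y_j)\le\sum\lambda_ib_i-h\|s\|^2\le-\frac h{2\nu}.
\end{equation}
Let $m_j=f_{j-1}(y_j)+\frac h2\|s\|^2$ be the value of the subproblem, and let $\bar b\le0$ be the mean of $b_0,\dots,b_{\nu-1}$.

\emph{An upper bound on $m_j$.} Write $\lambda_i=1/\nu+\zeta_i$. Then $\|\lambda\|^2=1/\nu+\|\zeta\|^2$ and $\sum\lambda_ib_i\le\bar b+\sqrt\nu\Lambda\|\zeta\|$. Insert these in \eqref{eq:s} and maximize over $\|\zeta\|$:
\begin{equation}\label{eq:mup}
m_j\le\bar b-\frac{h(1-\theta_\nu)^2}{2\nu}+\frac{\nu\Lambda^2}h\le\bar b-\frac h{2\nu}+33 .
\end{equation}

\emph{A lower bound on $m_j$.} For $1\le k<j$, conditions (A2) and (A3) give $f_k\ge(k\bar l_{k-1}+l_{y_k})/(k+1)$. Add $\frac1{2h}\|\cdot\|^2$ and minimize. With $s_k=-y_k/h$ and $\bar l_{k-1}(0)=m_k+\frac h2\|s_k\|^2$, this yields
\[
(k+1)m_{k+1}\ge km_k+l_{y_k}\Big(\frac{k\,y_k}{k+1}\Big)+\frac{h\,(k\|s_k\|^2-\|\nabla f(y_k)\|^2)}{2(k+1)} .
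\]
We have $k\|s_k\|^2\ge(1-\theta_k)^2$ and $\|\nabla f(y_k)\|^2\le1+\theta_k^2$, so the last term is at least $-32$. To bound the middle term, evaluate $l_{y_k}$ at $0$ and at $y_k$ using Lemma \ref{lem:env}(a). Both values are at least $b_i-1$ if $y_k$ created $p_i$, and at least $-\Lambda-1$ if $y_k$ was stale. Also $m_1\ge b_0-1-h/2$. Summing, and using $\nu\bar b\ge j\bar b$, we get
\begin{equation}\label{eq:mlow}
m_j\ge\bar b-\frac{r\Lambda}j-\frac h{2j}-33 .
\end{equation}
Together, \eqref{eq:mup} and \eqref{eq:mlow} give $\frac rj\big(\frac h{2\nu}-\Lambda\big)\le66$. Hence $r\le264N^2/h$.

\emph{Weak queries follow stale ones.} Suppose that $y_{j-1}$ created $p_{\nu-1}$. At $y_j$ we have $u_\nu=h\lambda_{\nu-1}$ and $u_{\nu-1}\ge-\theta_{\nu-1}u_\nu$. By (A2) and \eqref{eq:s},
\[
-\Lambda-1-2u_\nu\le l_{y_{j-1}}(y_j)\le-\frac h{2\nu}.
\]
So $u_\nu\ge h/(8\nu)$ and $\theta_\nu u_\nu\ge4$. The same argument applies at earlier indices. Thus every weak query other than $y_0$ comes right after a stale one.

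\emph{End of the induction.} After $y_j$ is answered, at most $r+1$ queries have been stale. Therefore
\[
-b\le4+12(r+1)\le16+3168N^2/h\le\Lambda .
\]
Also $f(y_j)\ge b+3\ge-\Lambda$ and $f(0)=-\frac12$. The actual decrease is at most $\Lambda$. By \eqref{eq:s}, the predicted decrease is at least $h/(2N)-\frac12>\Lambda/\beta$. So the step is null.

Finally, add the floor $-2\Lambda$, which is exposed at no query. The error is at least $\Lambda$. Lemma \ref{lem:env}(c), applied along the normalized all-ones vector, allows $D'=3\Lambda\sqrt{N+2}$.
\end{proof}

\subsection{Overall lower bound}
\begin{theorem}\label{thm:all}
For every $\beta\in(0,1)$ there are $c,C>0$ with the following property. Let $L,D,\rho>0$, $N\ge1$ and $n\ge CN$. For every deterministic admissible rule with $\rho_k=\rho$, there is $f\in\cF(L,D)$ on $\R^n$ such that
\[
\min_{k\le N}f(y_k)-f^*\ge c\,\frac{LD^2}{N^{17/9}} .
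\]
\end{theorem}
\begin{proof}
For $h\le15\sqrt N$, Lemma \ref{lem:linear} gives a relative error of order at least $N^{-3/2}$. For $h\ge3200N^{5/3}/\beta$, use Proposition \ref{prop:large}. In between, use Proposition \ref{prop:mid}, where
\[
hJ^2\le72\,(25N^{4/3}h^{1/3}+h)=\cO(N^{17/9}/\beta).
\]
For fixed $\beta$, each instance has $\cO(N)$ variables, and unused variables may be added.
\end{proof}

\section{The exact complexity of the full-memory models}\label{sec:full}

We now fix $\gamma\in[0,1]$ and take $f_k=f_k^\gamma$. With these models the method can be made to discover exactly one new piece at every iteration, across serious steps as well as null steps.

\subsection{The instance}
Set $\theta=\beta/32$ and $d=40/\theta$. The variables are $t,u_0,\dots,u_{N+1}$. The pieces are a floor $-\Lambda\le0$ and
\[
p_i=\psi_i-\sigma t,\qquad\psi_i=b_i+\theta u_i-u_{i+1}\qquad(0\le i\le N),
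\]
where $b_0=4$ and $b_i=0$ for $i\ge1$. We choose $\Lambda$ and $\sigma^2\le\frac12$ below. Only $p_0$ is exposed at $y_0=0$.

We say that the point $-\sum W_i\nabla p_i$ has \emph{weights} $W$. At that point
\[
t=\sigma\sum W_i,\qquad \psi(W)=b-GW,
\]
where $G$ is tridiagonal, with diagonal entries $1+\theta^2$ and off-diagonal entries $-\theta$. Every leading principal submatrix of $G$ has row sums at least $(1-\theta)^2$ and satisfies a maximum principle:
\begin{equation}\label{eq:max}
v_i=\max_jv_j>0\quad\Longrightarrow\quad(Gv)_i\ge(1-\theta)^2v_i .
\end{equation}
In particular, its inverse is entrywise nonnegative.

\subsection{Analysis of one iteration}
Let $k<N$, and suppose that $y_i$ exposes only $p_i$ for each $i\le k$. Then $l_{y_i}=p_i-B/2$, where $B=1+\theta^2+\sigma^2$. Substituting $z=y-\gamma v$ in \eqref{eq:full} gives
\[
y_{k+1}=x_k-hs,\qquad f_k(y_{k+1})=\max_{i\le k}p_i(z)-\frac{(1-\gamma)B}2+\frac\gamma2\|s\|^2,
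\]
where $z=x_k-(h+\gamma)s$ minimizes $\max_{i\le k}p_i+\frac1{2(h+\gamma)}\|\cdot-x_k\|^2$.

Let $W$ be the weights of $x_k$, which vanish from index $k$ on. Then $z$ has weights $V=W+\mu$, where $\mu\ge0$ is supported on $0,\dots,k$ and $\sum\mu_i=h+\gamma$. The point $y_{k+1}$ has weights $W+\frac h{h+\gamma}\mu$. Define the \emph{depth}
\[
d_k=-\max_{i\le k}\psi_i(V).
\]
By optimality of $z$, we have $\psi_i(V)=-d_k$ whenever $\mu_i>0$. Put $o_i=\psi_i(y_i)$.

\begin{lemma}\label{lem:depth}
Let $h\ge d$.
\begin{enumerate}
\item[(a)] Let $\mu'\in\R_+^{k+1}$ satisfy $\sum\mu'_i\le h+\gamma$ and $\psi_i(W+\mu')\le-\delta$ for all $i\le k$. Then $d_k\ge\delta$.
\item[(b)] If $d_k\ge d/4$, then
\[
\mu_k\ge\frac{d_k}{1+\theta^2},\qquad\max V\le\max\{\max W,2d_k\},\qquad5\le\frac{\theta d_k}2\le o_{k+1}\le\theta V_k,
\]
and $\psi_i(y_{k+1})\le0$ for all $i\ne k+1$.
\end{enumerate}
\end{lemma}
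\begin{proof}
(a) Suppose that $d_k<\delta$, and let $v=\mu-\mu'$. If $v_i>0$, then $\mu_i>0$, so $(Gv)_i\le d_k-\delta<0$. By \eqref{eq:max}, $v\le0$. The sums then force $\mu=\mu'$, and hence $d_k\ge\delta$, a contradiction.

(b) The first inequality follows from $\psi_k(V)\le-d_k$ and $W_k=0$. For the second, take an index $i$ that maximizes $V$. Either $V_i=W_i$, or \eqref{eq:max} gives $(1-\theta)^2V_i\le d_k+4$. The third follows from $o_{k+1}=\theta\frac h{h+\gamma}\mu_k$. Finally, $\|y_{k+1}-z\|\le\sqrt2$, so $\psi_i(y_{k+1})\le2-d_k$ for $i\le k$. For $i>k+1$ we have $\psi_i(y_{k+1})=0$.
\end{proof}

\subsection{Overall lower bound}
\begin{theorem}\label{thm:full}
For every $\beta\in(0,1)$ there is $c>0$ with the following property. Let $L,D,\rho>0$, $N\ge1$ and $0\le\gamma\le1/L$. There is $f\in\cF(L,D)$ on $\R^{N+3}$ for which Algorithm \ref{alg:pbm}, with $f_k=f_k^\gamma$ and $\rho_k=\rho$, satisfies
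\[
\min_{k\le N}f(y_k)-f^*\ge c\,\frac{LD^2}N .
\]
\end{theorem}
This matches the upper bound of \cite{DG} for $\rho$ of order $L$.

\begin{proof}
If $h<2d/(1-\beta)$, use Lemma \ref{lem:linear}. Two cases remain.

\medskip\noindent\emph{Case 1: $h\ge dN$.} Take $\Lambda=0$ and $\sigma^2=\theta/(8N)$. While the center is $0$, Lemma \ref{lem:depth}(a) with uniform weights gives $d_k\ge h/(2N)$. By part (b),
\[
p_{k+1}(y_{k+1})=o_{k+1}-h\sigma^2\ge\frac{\theta h}{8N}\ge5 .
\]
So only $p_{k+1}$ is exposed, $f(y_{k+1})>f(0)$, and the step is null. The error is at least $3$, with $D'=5/\sigma$. The relative error is at least $3\theta/(200N)$.

\medskip\noindent\emph{Case 2: $2d/(1-\beta)\le h\le dN$.} Take
\[
\sigma^2=\frac{\beta d}{(1-\beta)h},\qquad\Lambda=2\sigma^2(3dN+h).
\]
We show by induction on $k$ that $y_k$ exposes only $p_k$, that $\max W\le3d$, and that $d_k\ge d/4$. This holds for $k=0$, because $d_0\ge h-4$.

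Assume it up to $k$. The weights of $y_{k+1}$ sum to at most $3dN+h$, so $p_{k+1}(y_{k+1})\ge5-\Lambda/2$. By Lemma \ref{lem:depth}(b), only $p_{k+1}$ is exposed. Let $x_k=y_j$, and note that $0\le o_j\le3\theta d$. We have
\begin{align*}
f(x_k)-f(y_{k+1})&=h\sigma^2+o_j-o_{k+1},\\
f(x_k)-f_k(y_{k+1})&=h\sigma^2+o_j+d_k-\omega,
\end{align*}
where $\omega=\gamma\big(\frac12(B+\|s\|^2)-\sigma^2\big)\in[0,2]$. Hence the step is serious if and only if
\begin{equation}\label{eq:test}
\beta d+(1-\beta)o_j\ge o_{k+1}+\beta(d_k-\omega).
\end{equation}

Suppose that the step is serious. Then \eqref{eq:test} gives $d_k\le d+3d/32+2\le3d/2$. So $V$, and with it the weights of the new center, are at most $3d$. On the indices $0,\dots,k+1$, let $v\ge0$ solve
\[
Gv=(\theta V_k+d/4)\,e_{k+1}.
\]
Summing the rows shows that $\sum v_i\le d\le h$. Adding $\mu'=\frac\gamma{h+\gamma}\mu+v$ to the weights of the new center gives $V+v$. There, $\psi_i\le-d/4$ for all $i\le k+1$. Lemma \ref{lem:depth}(a) gives $d_{k+1}\ge d/4$.

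Suppose that the step is null. If $d_k\le d$, then $o_{k+1}\le3\theta d$, and the failure of \eqref{eq:test} gives $d_k>29d/32$. In all cases, therefore, $d_k\ge3d/4$ and $\max V\le4d_k$. Put
\[
\mu'=\mu+\tfrac12d_k(e_{k+1}-e_k)\ge0 .
\]
Replacing $\mu$ by $\mu'$ does not increase $\psi_i$ for $i<k$. It gives
\[
\psi_k\le-d_k+\tfrac12(1+\theta+\theta^2)d_k,\qquad\psi_{k+1}\le4\theta d_k-\tfrac12d_k .
\]
Both are at most $-3d_k/8$. By Lemma \ref{lem:depth}(a), $d_{k+1}\ge3d_k/8\ge d/4$. This completes the induction.

The error is at least $3+\Lambda/2$, with $D'=(5+\Lambda)/\sigma$. The relative error is at least
\[
\frac{\sigma^2}{2(\Lambda+5)}\ge\frac1{12dN+5h}\ge\frac1{17dN}.\qedhere
\]
\end{proof}

\section{Remarks and conclusion}

\paragraph{Scope of the results}
The short steps of Algorithm \ref{alg:phase} are extremely short. They serve only to renew the cut at the center and to release the aggregate cut. The rule shows what the classic framework can achieve, and we make no claim about its practical performance. The lower bounds rely on (A1). They do not cover models built from extra oracle calls, from a known optimal value, or from the explicit structure of $f$.

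\paragraph{Open questions}
For constant $\rho$ and arbitrary admissible models, the best exponent of $1/\epsilon$ lies between $9/17$ and $1$, and we have not determined it. We also do not know whether the optimal rate can be reached when $\rho$ changes only at serious steps, or when all cuts are kept and $\rho$ varies freely.

\paragraph{Conclusion}
With a constant proximity parameter, no deterministic black-box choice of models gives the classic PBM the accelerated rate, and the most accurate model has the same worst-case order as gradient descent. Yet the logic of the method is no obstacle. With a second value of the parameter it reaches the accelerated rate up to a logarithm, and with a halving schedule it is optimal.

\begin{thebibliography}{99}
\bibitem{AP} J.~M. Altschuler and P.~A. Parrilo. Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization. \emph{Math. Program.}, 2025.
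\bibitem{CL} R.~Correa and C.~Lemar\'echal. Convergence of some algorithms for convex minimization. \emph{Math. Program.} 62:261--275, 1993.
\bibitem{DG} M.~D\'iaz and B.~Grimmer. Optimal convergence rates for the proximal bundle method. \emph{SIAM J. Optim.} 33:424--454, 2023.
\bibitem{DFR} D.~Drusvyatskiy, M.~Fazel and S.~Roy. An optimal first order method based on optimal quadratic averaging. \emph{SIAM J. Optim.} 28:251--271, 2018.
\bibitem{FS} D.~Fersztand and X.~A. Sun. On the acceleration of proximal bundle methods. arXiv:2504.20351, 2025.
\bibitem{FN} M.~I. Florea and Yu.~Nesterov. An optimal lower bound for smooth convex functions. Preprint, 2024.
\bibitem{GN} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity} 31:1--14, 2015.
\bibitem{Kiwiel} K.~C. Kiwiel. Efficiency of proximal bundle methods. \emph{J. Optim. Theory Appl.} 104:589--603, 2000.
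\bibitem{Lan} G.~Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. \emph{Math. Program.} 149:1--45, 2015.
\bibitem{LM} J.~Liang and R.~D.~C. Monteiro. A unified analysis of a class of proximal bundle methods for solving hybrid convex composite optimization problems. \emph{Math. Oper. Res.} 49:832--855, 2024.
\bibitem{LMZ} F.-Y. Liao, T.~Madden and Y.~Zheng. An accelerated proximal bundle method for convex optimization. arXiv:2512.04523, 2025.
\bibitem{LiaoZheng} F.-Y. Liao and Y.~Zheng. Revisiting proximal bundle methods: improved rates under H\"older smoothness. arXiv:2609.15806, 2026.
\bibitem{LinZhang} Z.~Lin and Z.~Zhang. Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480, 2026.
\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
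\bibitem{ZYYW} Z.~Zheng, J.~Yin, S.~Yang and X.~Wu. An accelerated proximal bundle method with momentum. arXiv:2604.00569, 2026.
\end{thebibliography}

\end{document}
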